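\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eps}{\varepsilon}
\def\qed{\hfill\vrule width.25cm height.25cm depth0cm\smallskip}

\begin{document}

\title{An asymptotic Girsanov theorem and efficient drift estimation for equations driven by Rosenblatt and Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonlinear stochastic equation driven by a Hermite process of any order $q\geq 2$ and observed at high frequency. Although Girsanov's theorem fails for the Rosenblatt process, we prove that the likelihood ratio of two nearby drifts converges to the Girsanov density of an ordinary Brownian diffusion. The noise enters the limit only through one constant. The model is locally asymptotically mixed normal on a fixed interval, and locally asymptotically normal on a growing interval when the drift is periodic and dissipative. We deduce the exact local asymptotic minimax risk and construct an estimator which attains it. The results cover the Rosenblatt Ornstein-Uhlenbeck process with periodic mean.
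\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 62M09, 62F12, 60G22, 60H07, 62B10.

\section{Introduction}

For diffusions, the theory of optimal drift estimation rests on Girsanov's formula \cite{Ku}. The same is true for equations driven by fractional Brownian motion \cite{KL}, \cite{LNT}. The Hermite processes of order $q\geq2$ have the covariance of fractional Brownian motion but live in the $q$th Wiener chaos, the case $q=2$ being the Rosenblatt process. For them no such formula is at hand, and the literature has concentrated on particular estimators. Nourdin and Tran \cite{NT} studied moment estimators for the Vasicek model. Shevchenko and Tudor \cite{ST}, following \cite{DFK} and \cite{DFW}, studied the least squares estimator and some alternatives for the model with periodic mean
\begin{equation}\label{ou}
dX_t=\Big(\sum_{i}\mu_i\varphi_i(t)-\alpha X_t\Big)dt+dZ_t,
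\end{equation}
where $Z$ is a Rosenblatt process with index $H\in(\frac12,1)$. For an observation on $[0,T]$ they obtained Rosenblatt limits under the normalization $T^{1-H}$.

Later \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} showed that, under Rosenblatt noise, the drift can be estimated consistently from a bounded interval; see \cite{CK} for further results on Hermite noise. Different drifts thus give singular laws on the path space, and Girsanov's theorem is false. To find the best possible estimator one has to understand the likelihood of discrete observations. Finite-dimensional densities of Hermite processes were shown to exist in \cite{LNNT1}, and to be smooth for $q=2$ and $q=3$ in \cite{LNNT2} and \cite{Mo}, with bounds that depend on the dimension. In \cite{BTT} a likelihood is obtained after replacing the noise by a random walk. We know of no published likelihood expansion or efficiency bound for the drift when $q\geq2$.

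We obtain both for the equation
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\vartheta^Tg(s,X_s)\,ds+Z_t,
\end{equation}
where $g$ is a known nonlinear function with values in $\R^p$ and $Z$ is a Hermite process with known $q\geq2$ and $H\in(\frac12,1)$. Let $\PP^n_\vartheta$ be the law of $(X_\Delta,\dots,X_{n\Delta})$, and put
$$T=n\Delta,\qquad r_n=\Delta^{H-1/2}\,T^{-1/2}.$$
We prove that there is a constant $\I=\I(q,H)\in(0,\infty)$ such that, for fixed $T$ and $n\to\infty$,
$$\log\frac{d\PP^n_{\vartheta+r_nh}}{d\PP^n_{\vartheta}}\ \stackrel{d}{\longrightarrow}\ \sqrt{\frac{\I}{T}}\int_0^Th^Tg(t,X_t)\,dB_t-\frac{\I}{2T}\int_0^T\big(h^Tg(t,X_t)\big)^2dt,$$
where $B$ is a standard Brownian motion independent of $X$. No fractional operator appears in the limit. A parallel statement holds for $T\to\infty$ (Theorem \ref{t2}). In both regimes we identify the exact local minimax risk and attain it (Theorem \ref{t3}).

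The main difficulty is to show that the score of a long block of increments is asymptotically unchanged when the Gaussian noise outside the block is revealed (Theorem \ref{t1}). This is what allows us to treat drifts that depend on time and on the state. We show that a gain would force the past and the future of the Gaussian noise to share at least $\frac38\log N$ units of mutual information between the scales $1$ and $N$. In fact they share less than $\frac18\log N$.

Several ingredients have a history. Scores were written as conditional expectations of Malliavin weights by Gobet \cite{Go}. Superadditivity of Fisher information goes back to Carlen \cite{Ca}, and local asymptotic normality under loss of information was studied in \cite{LY1}. The divergence of the information between past and future under long memory is classical (see \cite{Li}). The idea that a quantity known to precision $N^{-1/2}$ costs $\frac12\log N$ units of information is familiar from \cite{CB}. The auxiliary process in Lemma \ref{l3} is a version of the Hubbard-Stratonovich transformation.

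Section 2 collects three facts on the Gaussian noise behind $Z$. Section 3 introduces the scores and approximates them by sums over blocks, and Section 4 proves Theorem \ref{t1}. The likelihood expansion is in Section 5 and the efficient estimator in Section 6. The Appendix contains the general tools that we use.

\section{Preliminaries: The Hermite process and the underlying Gaussian noise}

Put $\beta=2(1-H)/q$ and $d=(1-\beta)/2\in(\frac14,\frac12)$. Given a two-sided Brownian motion $W$, let $\xi_t=c\int(t-y)_+^{d-1}dW_y$ be the generalized Gaussian process with covariance $|t-s|^{-\beta}$. We write $\xi(f)=\int f(t)\xi_tdt$ for $f\in L^1\cap L^\infty$. The Hermite process is
$$Z_t=c_Z\int_0^t:\!\xi_s^q\!:ds=c_Z\,c^q\int_{\R^q}\Big(\int_0^t\prod_{j=1}^q(s-y_j)_+^{d-1}ds\Big)dW_{y_1}\cdots dW_{y_q},$$
with $c_Z>0$ chosen so that $\E Z_1^2=1$. We refer to \cite{PT} for these processes and to \cite{Ja} for Wick powers and Gaussian Hilbert spaces.

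For $U\subset\R$, let $\mathcal H_U$ and $\F_U$ be the Gaussian space and the $\sigma$-field generated by the $\xi(f)$ with $f=0$ outside $U$. For half-lines we write $\F_{\leq a}$ and $\F_{\geq a}$. The field $\F_{\leq a}$ is also generated by the increments of $W$ before $a$. The increments of $Z$ within an interval $U$ are $\F_U$-measurable. The joint law of $\xi$ and $dZ$ is invariant under translation, time reversal, and the dilations $(\xi,Z)\mapsto(a^{\beta/2}\xi_{a\cdot},a^{-H}Z_{a\cdot})$.

The inverse of the covariance operator is a multiple $A$ of $(-\partial^2)^d$. Off the diagonal its kernel is $-c_A|t-s|^{-1-2d}$, with $c_A>0$. For $\phi\in C_c^\infty(\R)$ the variable $\hat\phi=\xi(A\phi)$ satisfies
$$\E\,\hat\phi\,\xi(f)=\int\phi f,\qquad \E\hat\phi^2=\langle\phi,A\phi\rangle\leq C\|\phi\|^2_{\mathsf H^1},$$
where $\mathsf H^s$ denotes the Sobolev space. Such variables are dense in $\mathcal H_\R$. By extending $u\in\mathsf H^1(0,1)$ to the line, we see that the functional $\xi(f)\mapsto\int fu$ has norm at most $C\|u\|_{\mathsf H^1}$ on $\mathcal H_{[0,1]}$. Let $\mathsf e\in\mathcal H_{[0,1]}$ represent this functional for $u=1$. Fix an integer $j_0\geq2/\beta$ and set
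$$\mathcal K=\{F\in L^2(\F_{[0,1]}):\ \E[F\mathsf e^j]=0\mbox{ for }0\leq j\leq j_0\}.$$
The elements of $\mathcal K$ have short memory, in the following sense.

\begin{lemma}\label{l1}
For $m>0$, the joint law of $\xi|_{(-\infty,-m]}$ and $\xi|_{[0,1]}$ is equivalent to the product of its marginals, and $F\mapsto\E[F|\F_{\leq-m}]$ is a compact operator on $L^2(\F_{[0,1]})$. For $F\in\mathcal K$ and $m\geq1$,
$$\|\E[F|\F_{\leq-m}]\|_2\leq Cm^{-1-\beta/2}\|F\|_2.$$
\end{lemma}
{\bf Proof: } Let $\Pi$ be the orthogonal projection from $\mathcal H_{[0,1]}$ to $\mathcal H_{(-\infty,-m]}$. Then $\Pi\xi(f)=\int f\bar\xi$, where $\bar\xi_t=c\int_{-\infty}^{-m}(t-y)^{d-1}dW_y$ is smooth on $[0,1]$, with $\|\bar\xi_t\|_2\leq Cm^{-\beta/2}$ and $\|\bar\xi_t'\|_2\leq Cm^{-1-\beta/2}$. The squared Hilbert-Schmidt norm of $\Pi$ is at most $C\E\|\bar\xi\|_{\mathsf H^1}^2<\infty$. On $\mathsf e^\perp$ we may replace $\bar\xi$ by $\bar\xi-\bar\xi_0$. Hence for $m\geq 1$
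$$\|\Pi\|\leq Cm^{-\beta/2},\qquad\|\Pi|_{\mathsf e^\perp}\|\leq Cm^{-1-\beta/2}.$$
Moreover $\|\Pi\|<1$ for every $m>0$. Otherwise, by compactness, the two Gaussian spaces would have a common nonzero element. By a partition of unity this element would be orthogonal to every $\hat\phi$, which is impossible.

The Feldman-H\'ajek theorem now gives the equivalence. On the $j$th chaos the conditional expectation acts as $\Pi^{\otimes j}$, which gives the compactness. If $F\in\mathcal K$ and $j\leq j_0$, the $j$th kernel of $F$ is orthogonal to $\mathsf e^{\otimes j}$, so $\Pi^{\otimes j}$ multiplies its norm by at most $j\|\Pi|_{\mathsf e^\perp}\|$. For $j>j_0$ we use $\|\Pi\|^{j}\leq\|\Pi\|^{j_0+1}\leq Cm^{-1-\beta/2}$. \qed

Next we bound the mutual information $\MI$ (see the Appendix) between past and future. The size of the constant will matter.

\begin{lemma}\label{l2}
For $0<a<b$ we have $\MI(\F_{[-b,-a]};\F_{\geq0}\,|\,\F_{\leq-b})\leq\frac{d^2}{2}\log\frac ba$.
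\end{lemma}
{\bf Proof: } By the chain rule and the invariances of $\xi$, it is enough to show that
$$\MI(\F_{[-\eps,0]};\F_{\geq1}|\F_{\leq-\eps})\leq\tfrac12\eps\,(d+O(\eps))^2\quad\mbox{as }\eps\to0.$$
Given $\F_{\leq-\eps}$, observing $\xi$ on $[1,\infty)$ amounts to observing
$$\int_{-\eps}^0(t-y)^{d-1}dW_y+\int_0^t(t-y)^{d-1}dW_y,\qquad t\geq1.$$
The two terms are independent. The substitution $y\mapsto ts/y$ in the covariance shows that the second has the law of $\int_t^\infty(t/y)^d(y-t)^{d-1}dW'_y$, with $W'$ a Brownian motion. With $\mathrm B$ the beta function,
$$\int_t^\infty(t/y)^d(y-t)^{d-1}y^{-1-j}dy=\mathrm B(d,j+1)\,t^{d-1-j}.$$
So for $0\leq v<1\leq t$ the binomial series gives
$$(t+v)^{d-1}=\int_t^\infty(t/y)^d(y-t)^{d-1}u_v(y)dy,\qquad u_v(y)=\sum_{j\geq0}\binom{d-1}{j}\frac{v^jy^{-1-j}}{\mathrm B(d,j+1)}.$$
Since $\mathrm B(d,1)=1/d$, we have $\|u_v\|_{L^2(1,\infty)}=d+O(v)$. The observation is therefore distributed as a function of the output $\mathsf u(y)dy+dW'_y$, $y\geq1$, of a Gaussian channel with input $\mathsf u=\int_{-\eps}^0u_{-z}\,dW_z$. The information is at most $\frac12\E\|\mathsf u\|_{L^2(1,\infty)}^2=\frac12\eps(d+O(\eps))^2$. \qed

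Finally, we can make $\xi$ Markovian by revealing a smooth process. Let $\chi\geq0$ be smooth, positive definite and supported in $[-1,1]$, normalized so that $\int_0^\infty\chi(t/r)r^{-2-2d}dr=c_A|t|^{-1-2d}$. For $w>0$ let $\kappa_w(t)$ be the same integral taken over $r\geq w$. Then $\kappa_w$ is smooth, positive definite and integrable, and the kernel of $A_w=A+\kappa_w*$ vanishes for $|t-s|\geq w$. Let $\zeta$ be a centered Gaussian process with covariance $\kappa_w(t-s)$, independent of $\xi$, and put
$$V=\kappa_w*\xi+\zeta,\qquad\G_U=\F_{U^c}\vee\sigma(V).$$
The pair $(\xi,V)$ is stationary and mixing, and dilating it only rescales $w$. For $U=[a,b]$ we write $U^w=[a-w,a]\cup[b,b+w]$.

\begin{lemma}\label{l3}
The conditional law of $\xi|_U$ given $\G_U$ depends only on $\xi|_{U^w}$ and $V$. It is almost surely equivalent to the conditional law of $\xi|_U$ given $\F_{U^w}$.
\end{lemma}
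{\bf Proof: } For $\phi\in C_c^\infty(\R)$ put $\tilde\phi=\hat\phi-\zeta(\phi)=\xi(A_w\phi)-V(\phi)$. A direct computation gives
\begin{equation}\label{tilde}
\E\,\tilde\phi\,\xi(f)=\int\phi f,\qquad\E\,\tilde\phi\,V_t=0,\qquad\E\tilde\phi^2=\langle\phi,A_w\phi\rangle.
\end{equation}
Let $(\phi_i)$ be a complete orthonormal system in $C_c^\infty(a,b)$ for this quadratic form. Then
$$y_i:=\xi(A_w\phi_i)=V(\phi_i)+\tilde\phi_i$$
belongs to $\mathcal H_{U\cup U^w}$, and the $\tilde\phi_i$ are independent standard normal variables, independent of $\G_U$. On $U$ the form dominates a multiple of the squared $L^2$ norm, so $\sum_iV(\phi_i)^2\leq C\int_UV_t^2dt<\infty$. By the Cameron-Martin theorem, the law of $(y_i)$ given $\G_U$ is equivalent to the standard Gaussian product measure. It depends only on $V$.

It remains to show that the $y_i$ and $\mathcal H_{U^w}$ span $\mathcal H_{U\cup U^w}$. Let $\gamma\in\mathcal H_{U\cup U^w}$ be orthogonal to them. The function $u(t)=\E\gamma\xi_t$ is locally in $\mathsf H^d$ and vanishes on $U^w$. Hence $u1_U\in\mathsf H^d$, and $u1_U$ is a limit in $\mathsf H^d$ of functions in $C_c^\infty(a,b)$. As $\langle u1_U,A_w\phi_i\rangle=\E\gamma y_i=0$ for all $i$, we get $u1_U=0$, and so $\gamma=0$. \qed

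\section{The scores of the Hermite noise}

In this section and the next we study shifts of the sequence $\eta_k=Z_k-Z_{k-1}$. A finite union $U$ of cells $[k-1,k]$ is identified with the set of its indices $k$. We write $\eta_U=(\eta_k)_{k\in U}$ and $\partial_U=\sum_{k\in U}\partial/\partial\eta_k$. We assume $w\geq1$; the constants do not depend on $w$.

\subsection{Definition and basic properties}

Fix a large integer $M$ and nonzero functions $0\leq\phi_1,\dots,\phi_M\in C_c^\infty(0,1)$ with disjoint supports. Let $\phi_{k,i}$ be the translate of $\phi_i$ to the $k$th cell. Since $\langle\phi,A_w\phi\rangle\leq C\|\phi\|_{\mathsf H^1}^2$, we can take the $\phi_i$ so small that the covariance matrix $G$ of the family $(\tilde\phi_{k,i})$ satisfies $G\leq Id$. Adding an independent Gaussian family with covariance $Id-G$ produces independent standard normal variables $x_{k,i}$. By (\ref{tilde}),
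$$\xi=\xi^\circ+\sum_{k,i}x_{k,i}\phi_{k,i},\qquad\mbox{with $(\xi^\circ,V)$ independent of $(x_{k,i})$}.$$
By the binomial formula for Wick powers,
\begin{equation}\label{poly}
Z_{k-1+s}-Z_{k-1}=\pi_k(s,x_k),\qquad0\leq s\leq1,
\end{equation}
is a polynomial of degree at most $q$ in $x_k=(x_{k,i})_{i\leq M}$. Its coefficients depend on $\xi^\circ$ and have moments of all orders, bounded uniformly in $k$ and $s$. The polynomial $\pi_k=\pi_k(1,\cdot)$ is a sum of $M$ polynomials in one variable each, with deterministic leading coefficients $c_Z\int\phi_i^q>0$. A monic polynomial of degree $q-1$ is smaller than $\eps$ in modulus only within distance $\eps^{1/(q-1)}$ of its complex roots. Therefore
\begin{equation}\label{small}
\PP\big(|\nabla\pi_k(x_k)|\leq\eps\ \big|\ \xi^\circ\big)\leq C\eps^{M/(q-1)}.
\end{equation}

Let $\delta(v)=x\cdot v-\operatorname{div}v$ be the Gaussian divergence on $\R^M$. Put $v_k=\nabla\pi_k/|\nabla\pi_k|^2$, and define the weights $R_k=\delta(v_k)$ and $R_k'=\delta(R_kv_k)$, evaluated at $x_k$. For $M$ large they are bounded in $L^8$, by (\ref{small}). Conditionally on $\xi^\circ$, $V$ and $(x_j)_{j\neq k}$, Gaussian integration by parts \cite[Section 2.1]{Nu} gives
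\begin{equation}\label{ibp1}
\E f'(\eta_k)=\E[f(\eta_k)R_k],\qquad\E f''(\eta_k)=\E[f(\eta_k)R_k'].
\end{equation}
In particular the $R_k$ are conditionally independent and centered given $\xi^\circ$. With $R_U=\sum_{k\in U}R_k$, and for any $a_k=a_k(\eta_1,\dots,\eta_{k-1})$, martingale inequalities yield
\begin{equation}\label{mart}
\|R_U\|_8\leq C|U|^{1/2},\qquad\Big\|\sum_ka_kR_k\Big\|_2^2\leq C\sum_k\|a_k\|_4^2.
\end{equation}
Also, given $\xi^\circ$, the variable $\eta_1$ has a density bounded by $\E[|R_1|\,|\xi^\circ]$. Its conditional entropy is thus at least $-\log\E|R_1|$. Since $\eta_1$ has finite variance,
\begin{equation}\label{cell}
\MI(\eta_1;\F_{[0,1]^c})\leq\MI(\eta_1;\xi^\circ)<\infty.
\end{equation}

For a $\sigma$-field $\A\subset\G_U$ we define the {\it score of $U$ given $\A$} by
$$S(U|\A)=\E[R_U\,|\,\eta_U,\A].$$
It is characterized by the identity $\E[S(U|\A)F]=\E[\partial_UF]$ for smooth functions $F$ of $\eta_U$ with an $\A$-measurable parameter. So it depends only on the conditional law of $\eta_U$ given $\A$, and not on the above construction. Let $Q^t_\A$ be the joint law of $(\eta_k+t)_{k\in U}$ and $\A$. By (\ref{ibp1}), the operator $\partial_U^2$ has the weight $R_U^2+\sum_{k\in U}(R_k'-R_k^2)$, whose $L^1$ norm is at most $C|U|$. Taylor's formula gives, in total variation,
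\begin{equation}\label{taylor}
\|Q^t_\A-Q_\A^0-t\,S(U|\A)\,Q_\A^0\|\leq Ct^2|U|.
\end{equation}

We now describe two situations in which additional data hardly change the score.

\begin{lemma}\label{l4}
(a) If $\A\subset\B\subset\G_U$, then
$$\|S(U|\B)-S(U|\A)\|_2\leq C|U|^{1/2}\,\MI(\B;\eta_U|\A)^{1/12}.$$
(b) Let $\A\subset\B\subset\G_{[0,1]}$, where any $w>0$ is allowed. Assume that the law of $\xi|_{[0,1]}$ given $\B$ is almost surely absolutely continuous with respect to its law given $\A$. If $\A_N,\B_N$ are the $\sigma$-fields dilated by the factor $N$, then
$$\|S([0,N]|\B_N)-S([0,N]|\A_N)\|_2=o(\sqrt N).$$
\end{lemma}
{\bf Proof: } Let $\eps\in(0,1]$ and $t=(\eps/|U|)^{1/2}$. Suppose that $K$ is a Markov kernel which produces the data $\B$ from $(\eta_U,\A)$, and that
\begin{equation}\label{kernel}
\|Q^0_\B-Q^0_\A\otimes K\|\leq\eps,\qquad\E\|K(\eta_U+t)-K(\eta_U)\|\leq\eps.
\end{equation}
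Then $\|Q^t_\B-Q^t_\A\otimes K\|\leq2\eps$. Applying (\ref{taylor}) to $\A$ and to $\B$, we get
$$\|S(U|\B)Q_\B^0-S(U|\A)\,Q^0_\A\otimes K\|\leq C(\eps|U|)^{1/2}.$$
By the Cauchy-Schwarz inequality, replacing $Q_\A^0\otimes K$ by $Q_\B^0$ costs another $C(\eps|U|)^{1/2}$. This bounds the difference of the scores in $L^1$. Interpolation with the $L^4$ bound from (\ref{mart}) bounds it by $C\eps^{1/6}|U|^{1/2}$ in $L^2$.

For (a), take for $K$ the conditional law of $\B$ given $\A$ and use Pinsker's inequality.

For (b) we work on $[0,1]$. Let $D_r$ record the dyadic intervals of length $2^{-r}$ which contain the values $Z_{j2^{-r}}$, $1\leq j\leq2^r$. Given $\A$, the joint law of $Z|_{[0,1]}$ and $\B$ has a density with respect to the product of its marginals. By martingale convergence of this density, the law of $\B$ given $(\A,D_r)$ converges in mean total variation to its law given $(\A,Z|_{[0,1]})$.

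Fix $r$ large. Let $K$ be the first of these two laws, with $D_r$ evaluated after rounding the times to multiples of $1/N$. The shift by $t\leq N^{-1/2}$ moves the values of $Z$ by at most $N^{1/2-H}\to0$. Since $Z$ is continuous and its marginals have no atoms, with probability tending to one neither the rounding nor the shift changes $D_r$. So (\ref{kernel}) holds for large $N$, and $\eps$ is arbitrary. \qed

\subsection{Approximation by sums over blocks}

Given $\eps\in(0,1)$ and an integer $\ell\geq1/\eps$, we take $w=\eps\ell$ and consider the blocks
$$U_b=[u_b,u_b+\ell],\qquad u_b=b(\ell+\lceil w\rceil),\quad b\in\mathbb Z.$$
We write $o^*(1)$ for a quantity that vanishes when first the sample size tends to infinity, then $\ell\to\infty$, and finally $\eps\to0$. Let $S_N$ be the score of $[0,N]$ given the trivial $\sigma$-field.

\begin{prop}\label{p1}
The limit $\I=\lim_N\E S_N^2/N$ exists, and $0<\I<\infty$. For large $\ell$ there are functions $\psi^{(\ell)}\in C_b^\infty(\R^\ell)$ such that the centered variables $\psi_b=\psi^{(\ell)}(\eta_{U_b})$ satisfy, for fixed $\eps$ and all $m\geq 1$,
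\begin{equation}\label{psi}
\begin{gathered}
\|\psi_0-S_\ell\|_8=o(\sqrt\ell),\qquad\sum_{b\geq1}\|\E[\psi_b|\F_{\leq\ell}]\|_2=o(\sqrt\ell),\\
\|\E[\psi_0|\F_{\leq-m}]\|_2\leq C_\ell\, m^{-1-\beta/2}.
\end{gathered}
\end{equation}
Moreover $\|S_N-\sum_{U_b\subset[0,N]}\psi_b\|_2=\sqrt N\,o^*(1)$.
\end{prop}
{\bf Proof: } {\it Construction of $\psi^{(\ell)}$.} Let $s_\ell$ be the variable $S_\ell/\sqrt\ell$, transported to $[0,1]$ by dilation. Consider $F=f(Z_{t_1},\dots,Z_{t_r})$ with $f\in C_b^\infty$ and $t_i\in[0,1]$, and let $F_\ell$ be obtained by rounding the $t_i$ to multiples of $1/\ell$. Then $F_\ell\to F$ in $L^2$, while integration by parts gives $\E s_\ell F_\ell=O(\ell^{1/2-H})$. Hence the bounded sequence $s_\ell$ tends weakly to zero in $L^2$.

Approximate $s_\ell$ within $1/\ell$ in $L^8$ by a $C_b^\infty$ function $s_\ell'$ of the $\ell$ increments. The map $\Lambda F=(\E F\mathsf e^j)_{j\leq j_0}$ on $L^2(\sigma(Z|_{[0,1]}))$ has finite-dimensional range. This range has a basis $\Lambda F^1,\dots,\Lambda F^k$ with each $F^i$ of the above form, and $\Lambda F^i_\ell\to\Lambda F^i$. Since $\Lambda s_\ell'\to0$, there are coefficients $a_{i,\ell}\to0$ such that $s_\ell'-\sum_ia_{i,\ell}F_\ell^i\in\mathcal K$. Multiply this variable by $\sqrt\ell$ and dilate back to obtain $\psi_0$.

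The first relation in (\ref{psi}) is clear, and the third follows from Lemma \ref{l1}. The block $U_b$ lies at distance at least $(b-1+\eps)\ell$ from $(-\infty,\ell]$. Each term of the series is therefore $o(\sqrt\ell)$ by compactness and weak convergence, and Lemma \ref{l1} supplies a summable bound.

{\it Existence of the limit.} Put $i_N=\E S_N^2/N$, which is bounded by (\ref{mart}). Let $\Psi$ be the sum of the $\psi_b$ over the $k$ blocks contained in $[0,N]$. We have $\E S_N\psi_b=\E\partial_{U_b}\psi_b=\E S_\ell\psi_0$. By (\ref{psi}), both $\E S_N\Psi$ and $\E\Psi^2$ equal $k\ell(i_\ell+o(1))$ as $\ell\to\infty$, uniformly in $N$. Thus
$$0\leq\|S_N-\Psi\|_2^2=Ni_N-k\ell(i_\ell+o(1)).$$
As $\liminf_N k\ell/N\geq1-2\eps$, this gives $\liminf i_N\geq\limsup i_\ell$. So the limit exists, and the same identity gives the last assertion.

{\it Positivity.} For a polynomial $F$ in values of $Z$ on $[0,1]$, let $\langle F\rangle(m)$ be the expectation of $F$ when $\xi$ is replaced by $\xi+m$. By the Cameron-Martin formula, $F\in\mathcal K$ if and only if the coefficients of $1,m,\dots,m^{j_0}$ in $\langle F\rangle$ vanish. Under this replacement $Z_1$ becomes
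$$c_Z\sum_{j=0}^q\binom qjm^{q-j}\int_0^1:\!\xi_s^j\!:ds,$$
so that $\langle Z_1\rangle=c_Zm^q$. Let $f(z)=z^3-3z$ and $F_r=f(r^{-H}Z_r)$. By dilation, $\langle F_r\rangle(m)=\langle F_1\rangle(r^{\beta/2}m)$.

The coefficient of $m^q$ in $\langle Z_1^3\rangle$ is a sum of nonnegative terms indexed by $j_1+j_2+j_3=2q$. The permutations of $(0,q,q)$ contribute $3c_Z$. Because $q\geq2$, the triple $(1,q-1,q)$ gives a further positive term. Hence the coefficient $f_q$ of $m^q$ in $\langle F_1\rangle$ is positive. Solve the Vandermonde system
$$\sum_{i=0}^{j_0}\lambda_i2^{-ij\beta/2}=\frac{c_Z}{f_q}1_{\{j=q\}},\qquad0\leq j\leq j_0.$$
Then $F=Z_1-\sum_i\lambda_iF_{2^{-i}}$ belongs to $\mathcal K$. After dilation to $U=[0,2^{j_0}]$ it is a polynomial in $\eta_U$, and $\E\partial_UF>0$ because $\E f'(Z_1)=0$. The sum $\Psi$ of its translates over consecutive intervals in $[0,N]$ satisfies $\E\Psi^2\leq CN$ by Lemma \ref{l1}, and $\E S_N\Psi\geq N/C$ for large $N$. The Cauchy-Schwarz inequality gives $\I>0$. \qed

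We now reveal the noise outside the interval. For an interval $U$ put
$$S_U^+=S(U|\F_{U^c}),\qquad S_N^+=S^+_{[0,N]},\qquad\sigma_b=S(U_b|\G_{U_b}).$$
By Lemma \ref{l3}, $\sigma_b$ is a function of $\eta_{U_b}$, $\xi|_{U_b^w}$ and $V$. Consequently
\begin{equation}\label{orth}
\E[\sigma_b|\G_{U_b}]=0,\qquad\sigma_a\mbox{ is $\G_{U_b}$-measurable for }a\neq b,
\end{equation}
and $S(U|\G_U)=\sum_{U_b\subset U}\sigma_b$ when $U$ is a union of blocks. Lemmas \ref{l3} and \ref{l4}(b) give, for every fixed $\eps>0$,
\begin{equation}\label{collar}
\|\sigma_0-S_\ell^+\|_2+\big\|S_\ell^+-S\big([0,\ell]\,\big|\,\F_{[0,\ell]^{\eps\ell}}\big)\big\|_2=o(\sqrt\ell).
\end{equation}

\begin{prop}\label{p2}
The limit $\J=\lim_N\E(S_N^+)^2/N$ exists, and $\I\leq\J<\infty$. Uniformly over intervals $U$ of length $N$,
$$\Big\|S_U^+-\sum_{U_b\subset U}\sigma_b\Big\|_2=\sqrt N\,o^*(1).$$
\end{prop}
{\bf Proof: } Let $\Xi=\sum_{U_b\subset U}\sigma_b$ and $\Xi'=\E[\Xi|\eta_U,\F_{U^c}]$. The difference $S_U^+-\Xi'$ is a conditional expectation of the sum of the $R_k$ over the cells of $U$ outside these blocks. Its norm is at most $C(\eps N+\ell)^{1/2}$. By (\ref{orth}) and (\ref{collar}),
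$$\|\Xi'\|_2^2\leq\|\Xi\|_2^2\leq\frac N\ell\big(\E(S_\ell^+)^2+o(\ell)\big).$$
So the upper limit of $\E(S_N^+)^2/N$ does not exceed its lower limit. It follows that $\|\Xi-\Xi'\|_2^2=\|\Xi\|_2^2-\|\Xi'\|_2^2=No^*(1)$. Finally $\I\leq\J$, because $S_N$ is a conditional expectation of $S_N^+$. \qed

\section{Locality of the score}

Our aim is to prove that $\I=\J$. We first reveal the noise on one side only.

\begin{prop}\label{p3}
There is a set $\mathbb D\subset\mathbb N$ of density one such that
$$\|S([0,N]|\F_{\geq N})-S_N\|_2=o(\sqrt N)\quad\mbox{for }N=2^i,\ i\in\mathbb D.$$
\end{prop}
{\bf Proof: } By time reversal we may replace $\F_{\geq N}$ by $\mathcal P_{-1}=\F_{\leq0}$. Put $\mathcal P_j=\F_{\leq-2^j}$ for $j\geq0$, and
$$\gamma(j,i)=\MI(\mathcal P_j;\eta_{[0,2^i]}|\mathcal P_{j+1}),\qquad j\geq-1,\ i\geq0.$$
This quantity is nondecreasing in $i$. By Lemma \ref{l2} and (\ref{cell}),
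$$\gamma(-1,i)\leq\MI(\F_{[-1,0]};\F_{\geq1}|\mathcal P_0)+\MI(\eta_1;\F_{[0,1]^c})\leq C.$$
For $j,k\geq0$, dilation gives
$$\gamma(j,j+k)=\MI\big(\mathcal P_0;(Z_t)_{t\in2^{-j}\mathbb N\cap[0,2^k]}\,\big|\,\mathcal P_1\big).$$
As $j,k\to\infty$ this increases to $\gamma=\MI(\mathcal P_0;(Z_t)_{t\geq0}|\mathcal P_1)$, which is finite by Lemma \ref{l2}.

Fix $r<k$. For $i\geq k$ the chain rule gives
$$d_i:=\MI\big(\mathcal P_{-1};\eta_{[2^{i-r},2^i]}\,\big|\,\eta_{[0,2^{i-r}]},\mathcal P_{i-k}\big)=\sum_{j=-1}^{i-k-1}\big(\gamma(j,i)-\gamma(j,i-r)\big).$$
For each $j$ the sum over $i$ telescopes, so that
$$\sum_{i=k}^md_i\leq Cr+r\sum_{j=0}^m\big(\gamma-\gamma(j,j+k-r)\big).$$
Hence $\limsup_m\frac1m\sum_{i=k}^md_i$ tends to zero as $k\to\infty$.

Let $N=2^i$. The cells in $[0,2^{-r}N]$ contribute at most $C(2^{-r}N)^{1/2}$ to the norm of any score. Lemma \ref{l4}(a), applied to the remaining interval, gives
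$$\|S([0,N]|\mathcal P_{-1})-S([0,N]|\mathcal P_{i-k})\|_2\leq C\sqrt N\,\big(2^{-r/2}+d_i^{1/12}\big).$$
For fixed $k$, Lemmas \ref{l1} and \ref{l4}(b) give $\|S([0,N]|\mathcal P_{i-k})-S_N\|_2=o(\sqrt N)$. Average over $i\leq m$, and let $m$, $k$ and $r$ tend to infinity in this order. We find that $N^{-1/2}\|S([0,N]|\mathcal P_{-1})-S_N\|_2$ tends to zero in Ces\`aro mean, which proves the claim. \qed

We can now prove the main result on the noise.

\begin{theorem}\label{t1}
We have $\I=\J$. Consequently $\|S_N^+-S_N\|_2=o(\sqrt N)$ along all integers, and for every fixed $\eps$
\begin{equation}\label{key}
\|\sigma_0-\psi_0\|_4=o(\sqrt\ell)\quad\mbox{as }\ell\to\infty.
\end{equation}
\end{theorem}
{\bf Proof: } The $\sigma$-fields $\mathcal E_N=\sigma(\eta_{[0,N]})\vee\F_{\geq N}$ decrease with $N$. In the first two steps $N=2^i$ with $i\in\mathbb D$.

{\it Step 1. The conditional law $\nu_N$ of $D_N=(S_N^+-S_N)/\sqrt N$ given $\mathcal E_N$ converges weakly, in probability, to the centered normal law with variance $\J-\I$.}

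Consider an experiment $(Q_\A^{h/\sqrt N})_{h\in\R}$ with $U\subset[0,N]$ and score $S=S(U|\A)$. Suppose that $S/\sqrt N$ is approximated in $L^2$, with arbitrarily small asymptotic error, by sums $N^{-1/2}\sum_bF_b$. Here the $F_b$ are translates of one function of the observed data, which is $C_b^\infty$ in $\eta_{U_b}$ and involves no other shifted coordinate. By Taylor's formula and the ergodic theorem, a shift by $h/\sqrt N$ adds to such a sum, up to $o(1)$ in $L^1$, the constant
$$\frac hN\sum_b\E\partial_UF_b=\frac hN\,\E\Big[S\sum_bF_b\Big].$$
Lemma \ref{l6} of the Appendix and a diagonal argument then give contiguity, and the log-likelihood ratio is $hS/\sqrt N-h^2\E S^2/(2N)+o_\PP(1)$.

We apply this twice. First take $U=[0,N]$ and $\A=\F_{\geq N}$. By Propositions \ref{p1} and \ref{p3}, the likelihood ratio is $\exp(hS_N/\sqrt N-h^2\I/2)+o_\PP(1)$.

Next let $U$ be the union of the blocks in $[0,N]$ and $\A=\G_U$. The score is $\sum_b\sigma_b$, and the $F_b$ are smooth approximations of the $\sigma_b$. Let $\ell\to\infty$ and $\eps\to0$ slowly enough with $N$. By Proposition \ref{p2}, for each rational $h$ the likelihood ratio is
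$$L_N=\exp(hS_N^+/\sqrt N-h^2\J/2)+o_\PP(1).$$
By contiguity, $L_N$ is uniformly integrable and the singular part vanishes in the limit. Shifting the $o(N)$ cells outside the blocks as well changes the law on $\mathcal E_N$ by $o(1)$ in total variation, by (\ref{mart}) and (\ref{taylor}). Therefore
$$\E[L_N|\mathcal E_N]=\exp(hS_N/\sqrt N-h^2\I/2)+o_\PP(1).$$
By uniform integrability we may insert a continuous cutoff of $D_N$ in this conditional expectation. The error is uniformly small in $L^1$ when the level of the cutoff is large. Since $S_N/\sqrt N$ is tight and $\mathcal E_N$-measurable, every limit in law $\nu$ of the tight random measures $\nu_N$ satisfies
$$\int e^{hx}\nu(dx)=e^{h^2(\J-\I)/2}\quad\mbox{almost surely, for all rational }h.$$
This proves the claim.

{\it Step 2. A lower bound on the information.} Suppose that $\J>\I$. Fix $r\geq3$ and let $n=2^{-r}N$. Proposition \ref{p2}, used with the same blocks for three intervals, gives
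$$S_N^+=S^+_{[0,2n]}+S^+_{[2n,N]}+o(\sqrt N)\quad\mbox{in }L^2.$$
By (\ref{collar}), $S^+_{[2n,N]}$ is within $o(\sqrt N)$ of the $\mathcal E_n$-measurable variable
$$S'=S\big([2n,N]\,\big|\,\F_{[n,2n]\cup[N,N+n]}\big).$$
Hence $\|S_N^+-S'\|_2\leq C\sqrt n$ for large $N$, with $C$ independent of $r$. The event $\{|S_N^+-S'|\leq2C\sqrt n\}$ then has probability at least $\frac34$.

Now consider the measure which keeps the laws of $(\F_{\leq0},\mathcal E_N)$ and of $\mathcal E_n$, but makes $\F_{\leq0}$ and $\mathcal E_n$ conditionally independent given $\mathcal E_N$. The variable $S_N^+$ is $\F_{\leq0}\vee\mathcal E_N$-measurable, and by Step 1 its conditional law is asymptotically normal with variance $(\J-\I)N$. Under the new measure the same event therefore has probability at most $C'2^{-r/2}+o(1)$. By (\ref{event}),
\begin{equation}\label{lower}
\liminf_{i\in\mathbb D}\ \MI(\F_{\leq0};\mathcal E_{2^{i-r}}|\mathcal E_{2^i})\geq\frac38\,r\log2-C'',
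\end{equation}
with $C''$ independent of $r$.

{\it Step 3. An upper bound.} By the chain rule, the time reversal of Lemma \ref{l2}, and (\ref{cell}),
\begin{eqnarray*}
\sum_{i=r}^m\MI(\F_{\leq0};\mathcal E_{2^{i-r}}|\mathcal E_{2^i})&\leq&r\,\MI(\F_{\leq0};\mathcal E_1|\mathcal E_{2^m})\\
&\leq&r\,\MI(\F_{\leq0};\mathcal E_1|\F_{\geq2^m})\ \leq\ r\Big(\frac{d^2}2\,m\log2+C\Big).
\end{eqnarray*}
Divide by $mr$ and let $m\to\infty$, then $r\to\infty$. Since $\mathbb D$ has density one, (\ref{lower}) gives $\frac38\leq\frac{d^2}2$. This is false because $d<\frac12$. Hence $\I=\J$.

Finally $\|S_N^+-S_N\|_2^2=\E(S_N^+)^2-\E S_N^2=o(N)$. Together with (\ref{psi}) and (\ref{collar}) this gives (\ref{key}) in $L^2$, and the $L^8$ bounds extend it to $L^4$. \qed

\section{Limit of the likelihood ratio}

We return to equation (\ref{sde}). The function $g:\R_+\times\R\to\R^p$ is Borel and of class $C^2$ in $x$, and $g(t,0)$, $\partial_xg$, $\partial_x^2g$ are bounded. The step $\Delta=\Delta_n$ obeys one of two regimes.
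\begin{itemize}
\item[(F)] $T=n\Delta$ is fixed. We put $\Theta=\R^p$ and $\Sigma=\frac1T\int_0^T(gg^T)(t,X_t)dt$.
\item[(L)] $T=n\Delta\to\infty$, $n\Delta^\tau\to0$ for some $\tau\in(1,2)$, and $g$ is $1$-periodic in $t$. We put $\Theta=\{\vartheta:\sup\vartheta^T\partial_xg<0\}$ and $\Sigma=\int_0^1\E(gg^T)(t,\tilde X_t)dt$.
\end{itemize}
In (L), $\tilde X$ is the periodically stationary solution. It is the limit of the solutions started at times tending to $-\infty$, since two solutions approach each other exponentially fast.

All estimates below are uniform for $\vartheta$ in compact subsets of $\Theta$. We apply Sections 3 and 4 to the Hermite process $\Delta^{-H}Z_{\Delta\cdot}$, so that from now on $\eta_k=\Delta^{-H}(Z_{k\Delta}-Z_{(k-1)\Delta})$.

\subsection{Reduction to the Euler scheme}

Put $g_k(y)=\Delta^{-1}\int_{(k-1)\Delta}^{k\Delta}g(t,y)dt$, $Y_0=x_0$, and
$$c_k=g_k(Y_{k-1}),\qquad Y_k=Y_{k-1}+\Delta\vartheta^Tc_k+\Delta^H\eta_k,\qquad\Sigma_n=\frac1n\sum_{k=1}^nc_kc_k^T.$$

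\begin{lemma}\label{l5}
For every $r\geq2$, the $c_k$ are bounded in $L^r$, $\Sigma_n\to\Sigma$ in probability, and
\begin{equation}\label{slow}
\max_{j\leq2\sqrt n}\ \frac1n\sum_{j<k\leq n}\|c_k-c_{k-j}\|_r^2\to0,\qquad\max_{k\leq n}\sum_{j<k}\Big\|\frac{\partial c_k}{\partial\eta_j}\Big\|_\infty\leq C\Delta^{H-1}.
\end{equation}
\end{lemma}
{\bf Proof: } The process $X$ is bounded in $L^r$ on $[0,T]$. Under (F) this is Gronwall's lemma. Under (L) we have $\vartheta^T\partial_xg\leq-a<0$. The process $O_t=\int_0^te^{s-t}dZ_s$ is bounded in $L^2$, hence in $L^r$ by hypercontractivity, and $\frac d{dt}|X-O|\leq-a|X-O|+C(1+|O|)$. In both cases it follows that $\|X_t-X_s\|_r\leq C|t-s|^H$ for $|t-s|\leq1$.

Over $j$ steps the Euler recursion multiplies a perturbation by at most $C$ under (F), and by at most $(1-a\Delta)^j$ under (L). These factors sum to $O(1/\Delta)$, which gives the second bound in (\ref{slow}). As the local error is $O(\Delta^{1+H})$ in $L^r$, we also get $\|Y_k-X_{k\Delta}\|_r\leq C\Delta^H$.

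The map $t\mapsto g(t,x)/(1+x^2)$ is bounded and measurable with values in the separable space $C_0(\R)$, so its translations are continuous in $L^2_{loc}$. Since $\sqrt n\Delta\to0$, the first relation in (\ref{slow}) follows. For the same reason, $\Sigma_n-\frac1T\int_0^T(gg^T)(t,X_t)dt\to0$. Under (L) we conclude with the ergodic theorem for $\tilde X$. The convergence is locally uniform because $\vartheta\mapsto X_t$ is locally Lipschitz in $L^r$, uniformly in $t\leq T$. \qed

\begin{prop}\label{p4}
The total variation distance between $\PP^n_\vartheta$ and the law of $(Y_1,\dots,Y_n)$ tends to zero.
\end{prop}
{\bf Proof: } Condition on $\xi^\circ$. By (\ref{poly}), both sequences become Markov chains driven by the $x_k$. From the state $y$, the exact chain moves to
$$y+\Delta\vartheta^Tg_k(y)+\Delta^H\big(\pi_k(x_k)+\rho(x_k)\big),$$
where
$$\rho(x)=\Delta^{-H}\int_{(k-1)\Delta}^{k\Delta}\vartheta^T\big(g(t,X_t^{y,x})-g(t,y)\big)dt$$
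and $X^{y,x}$ is the solution on this cell with initial value $y$ and noise $\Delta^H\pi_k(\cdot,x)$. The Euler chain has $\rho=0$.

Let $\lambda=\Delta^{-\kappa}$ with $\kappa>0$ small. Below, $C_q$ denotes exponents that depend only on $q$. Call the step good if $|y|$, the coefficients of $\pi_k$, and the $L^2(ds)$ norms of the coefficients of $\pi_k(s,\cdot)$ are all bounded by $\lambda$. For a good step and $|x|\leq2\lambda$, Gronwall's lemma shows that $\rho$ and its first two derivatives are $O(\Delta\lambda^{C_q})$.

Take a smooth $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replace $\rho$ by
$$\tilde\rho(x)=\rho(x)\,\chi_0(|x|/\lambda)\,\big(1-\chi_0(\lambda|\nabla\pi_k(x)|)\big)$$
on good steps, and by $0$ on the others. By (\ref{small}) and the moment bounds, this changes the exact chain with probability at most $Cn\lambda^{-M/(q-1)}$. We choose $M\geq2(q-1)/\kappa$, so that this tends to zero.

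For $u\in[0,1]$ put $\pi^u=\pi_k+u\tilde\rho$. If $\kappa$ is small and $n$ is large, then $|\nabla\pi^u|\geq1/(2\lambda)$ on the support of $\tilde\rho$. Integrating with respect to $x_k$, we obtain
$$\frac d{du}\E f(\pi^u)=\E\Big[f(\pi^u)\,\delta\Big(\frac{\tilde\rho\,\nabla\pi^u}{|\nabla\pi^u|^2}\Big)\Big],$$
and the weight is bounded by $C\Delta\lambda^{C_q}$. The logarithm of the density of the law of $\pi^1$ with respect to that of $\pi^0$ obeys the same bound. So their relative entropy is $O(\Delta^2\lambda^{2C_q})$. By the chain rule, the relative entropy of the modified chain with respect to the Euler chain is $O(n\Delta^{2-2C_q\kappa})$. This tends to zero for small $\kappa$, and Pinsker's inequality concludes the proof. \qed

\subsection{Approximation of the score}

From now on $c_k$ and $\Sigma_n$ are regarded as functions of the observed vector, be it $(Y_k)$ or $(X_{k\Delta})$. The same applies to the residuals
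$$\eta_k(\vartheta')=\Delta^{-H}\big(Y_k-Y_{k-1}-\Delta\vartheta'^Tc_k\big),\qquad\vartheta'\in\R^p.$$
For a test function $F$ we have $\nabla_\vartheta\E F(Y)=\Delta^{1-H}\sum_k\E[c_k\,\partial F(Y)/\partial\eta_k]$, and $c_k$ does not depend on $\eta_k$. Since $r_n\Delta^{1-H}=n^{-1/2}$, (\ref{ibp1}) shows that the score of the Euler model, multiplied by $r_n$, is
$$s_n(\vartheta)=n^{-1/2}\,\E\Big[\sum_{k=1}^nc_kR_k\ \Big|\ \eta_1,\dots,\eta_n\Big].$$
Let $m=\lfloor\sqrt n\rfloor$. For the blocks $U_b\subset[m+1,n]$ we introduce the delayed weights $\bar c_b=c_{u_b-m}$ and the estimating function
\begin{equation}\label{Psi}
\Psi_n(\vartheta')=n^{-1/2}\sum_b\bar c_b\,\psi^{(\ell)}\big(\eta_{U_b}(\vartheta')\big).
\end{equation}

\begin{prop}\label{p5}
In the Euler model with parameter $\vartheta$,
$$\|s_n(\vartheta)-\Psi_n(\vartheta)\|_2=o^*(1),\qquad\E\sup_{|\vartheta'|\leq\log n}\big|r_n\nabla\Psi_n(\vartheta')+\I\,\Sigma_n\big|=o^*(1).$$
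\end{prop}
{\bf Proof: } We prove the first relation for each coordinate. By (\ref{mart}) and (\ref{slow}), we may replace $\sum_kc_kR_k$ by $\sum_b\bar c_bR_{U_b}$ in $s_n$, at the cost $o^*(1)$. Under the conditional expectation, $R_{U_b}$ may be replaced by $\sigma_b$. Hence it is enough to show that
$$\E\Big(\sum_b\bar c_b(\sigma_b-\psi_b)\Big)^2=n\,o^*(1).$$
The diagonal terms contribute at most $C(n/\ell)\|\sigma_0-\psi_0\|_4^2$, which is $n\,o^*(1)$ by Theorem \ref{t1}. For $a<b$ we have $\E[\bar c_a\bar c_b(\sigma_a-\psi_a)\sigma_b]=0$ by (\ref{orth}). There remain the products $\sigma_a\psi_b$ and $\psi_a\psi_b$.

Put $\psi_b''=\E[\psi_b|\F_{\leq u_b-m}]$ and $\psi_b'=\psi_b-\psi_b''$. For $a<b$, integration by parts gives
$$\E[\bar c_a\bar c_b\sigma_a\psi_b]=\E[\bar c_a(\partial_{U_a}\bar c_b)\psi_b]=\E[\bar c_a(\partial_{U_a}\bar c_b)\psi_b''].$$
By (\ref{psi}) and (\ref{slow}), the sum of these terms is at most $C_\ell\,n\Delta^{H-1}/m=O(nr_n)=o(n)$.

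Interpolation between (\ref{psi}) and the boundedness of $\psi^{(\ell)}$, followed by H\"older's inequality, gives $\|\bar c_b\psi_b''\|_2\leq C_\ell m^{-1-\beta/4}$. Thus $\sum_b\|\bar c_b\psi_b''\|_2=o(\sqrt n)$, and it is enough to treat the products $\psi_a'\psi_b'$. The expectation $\E[\bar c_a\bar c_b\psi_a'\psi_b']$ vanishes if $u_a+\ell\leq u_b-m$. Otherwise $\bar c_a\bar c_b\psi_a'$ is $\F_{\leq u_a+\ell}$-measurable, and the expectation is bounded by $C\sqrt\ell\,\|\E[\psi_b|\F_{\leq u_a+\ell}]\|_2$. By (\ref{psi}) these bounds sum to $n\,o^*(1)$.

For the second relation we write
$$r_n\nabla\Psi_n(\vartheta')=-\frac1n\sum_b\sum_{k\in U_b}\bar c_bc_k^T\,\partial_k\psi^{(\ell)}\big(\eta_{U_b}(\vartheta')\big).$$
We have $|\eta_k(\vartheta')-\eta_k|\leq C|c_k|\Delta^{1-H}\log n$. Up to $o(1)$ in $L^1$ we can therefore replace $\eta(\vartheta')$ by $\eta$, uniformly in $\vartheta'$. By (\ref{slow}) we can also replace $c_k$ by $\bar c_b$. This leaves $-\frac1n\sum_b\bar c_b\bar c_b^T\partial_{U_b}\psi_b$.

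The sequence $\partial_{U_b}\psi_b$ is bounded, stationary and ergodic, with mean $\E S_\ell\psi_0=\ell(\I+o(1))$. By (\ref{slow}), the weights may be frozen over groups of $k$ consecutive blocks, for any fixed $k$. Letting $k\to\infty$, we may thus replace $\partial_{U_b}\psi_b$ by its mean. Finally $\frac\ell n\sum_b\bar c_b\bar c_b^T=\Sigma_n+o^*(1)$ in $L^1$. \qed

By a diagonal argument we fix sequences $\eps_n\to0$ and $\ell_n\to\infty$ along which both quantities in Proposition \ref{p5} tend to zero, locally uniformly in $\vartheta$. These sequences do not depend on $\vartheta$, and we use them in (\ref{Psi}). We arrive at the main result of this section.

\begin{theorem}\label{t2}
Let $q\geq2$ and $H\in(\frac12,1)$, and assume (F) or (L). Let $\vartheta_n\to\vartheta\in\Theta$, and let $(h_n)$ be bounded in $\R^p$. Then $\PP^n_{\vartheta_n+r_nh_n}$ and $\PP^n_{\vartheta_n}$ are mutually contiguous, and under $\PP^n_{\vartheta_n}$
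$$\log\frac{d\PP^n_{\vartheta_n+r_nh_n}}{d\PP^n_{\vartheta_n}}=h_n^T\Psi_n(\vartheta_n)-\frac\I2\,h_n^T\Sigma_nh_n+o_\PP(1),$$
$$\big(\Psi_n(\vartheta_n),\Sigma_n\big)\stackrel d\longrightarrow\big((\I\Sigma)^{1/2}\mathcal N,\Sigma\big).$$
Here $\Sigma$ corresponds to the parameter $\vartheta$, and $\mathcal N$ is a standard normal vector independent of $X$. Under (F) the convergence holds jointly with that of the path.
\end{theorem}
{\bf Proof: } Let $Q^t$ be the law of the Euler scheme with parameter $\vartheta_n+tr_nh_n$, $0\leq t\leq1$. By Proposition \ref{p5}, its score with respect to $t$ is
$$h_n^Ts_n(\vartheta_n+tr_nh_n)=h_n^T\Psi_n(\vartheta_n)-t\,\I\,h_n^T\Sigma_nh_n+o(1)\quad\mbox{in }L^1(Q^t),$$
uniformly in $t$. All terms are bounded in $L^1(Q^t)$. Lemma \ref{l6} gives contiguity and the expansion for the Euler scheme. Its conclusion (\ref{tv}) is unaffected by changes that vanish in total variation, so Proposition \ref{p4} transfers both statements to $\PP^n$.

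Assume (F), and let $X^n$ be the linear interpolation of the observations. Take any limit in law $(X,\Psi,\Sigma)$ of $(X^n,\Psi_n(\vartheta_n),\Sigma_n)$ under $\PP^n_{\vartheta_n}$. Since $r_n\to0$, the process $X^n$ has the same limit law under $\PP^n_{\vartheta_n+r_nh}$. Le Cam's third lemma gives
$$\E\big[\Phi(X)\exp(h^T\Psi-\tfrac\I2h^T\Sigma h)\big]=\E\Phi(X)$$
for every $h$ and every bounded continuous $\Phi$. As $\Sigma$ is a function of $X$, the conditional law of $\Psi$ given $X$ is centered normal with covariance $\I\Sigma$. Under (L) the matrix $\Sigma$ is deterministic, and the same argument applies with $\Phi=1$. \qed

Under (F), $(\I\Sigma)^{1/2}\mathcal N$ and $\sqrt{\I/T}\int_0^Tg(t,X_t)dB_t$ have the same conditional law given $X$. This is the formula stated in the introduction. With $g=(b,u)$, $\vartheta=(1,0)$ and $h=(0,1)$, it compares any drift $b$ with $b+r_nu$, provided $b$ and $u$ satisfy our smoothness assumptions.

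\section{An efficient estimator}

Let $\hat\vartheta_n$ be a measurable minimizer of $|\Psi_n(\vartheta')|$ over the ball $|\vartheta'|\leq\log n$. It is a function of $X_\Delta,\dots,X_{n\Delta}$ alone.

\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, assume that $\Sigma$ is almost surely invertible. Then, under $\PP^n_{\vartheta_n}$,
$$r_n^{-1}(\hat\vartheta_n-\vartheta_n)\stackrel d\longrightarrow(\I\Sigma)^{-1/2}\mathcal N,\qquad r_n^{-1}(\I\Sigma_n)^{1/2}(\hat\vartheta_n-\vartheta_n)\stackrel d\longrightarrow\mathcal N.$$
Let $\mathsf w\geq0$ be bounded, continuous and even, with convex sublevel sets. Every sequence of estimators $\tilde\vartheta_n$ based on the same observations satisfies
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta'-\vartheta|\leq Kr_n}\E_{\vartheta'}\mathsf w\big(r_n^{-1}(\tilde\vartheta_n-\vartheta')\big)\geq\E\,\mathsf w\big((\I\Sigma)^{-1/2}\mathcal N\big),$$
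and equality holds for $\hat\vartheta_n$.
\end{theorem}
{\bf Proof: } By Propositions \ref{p4} and \ref{p5}, the map
$$\vartheta'\mapsto\vartheta'+r_n(\I\Sigma_n)^{-1}\Psi_n(\vartheta')$$
has Lipschitz constant $o_\PP(1)$ on the ball $|\vartheta'|\leq\log n$. It moves $\vartheta_n$ by $O_\PP(r_n)$. With probability tending to one it therefore has a unique fixed point in the ball, and this point is $\hat\vartheta_n$. Moreover
$$r_n^{-1}(\hat\vartheta_n-\vartheta_n)=(\I\Sigma_n)^{-1}\Psi_n(\vartheta_n)+o_\PP(1).$$
Theorem \ref{t2} gives both limits. They hold along every sequence $\vartheta_n\to\vartheta$, which proves the equality for $\hat\vartheta_n$.

Theorem \ref{t2} also says that the model is locally asymptotically mixed normal, with rate $r_n$ and almost surely positive definite information matrix $\I\Sigma$. For any such model the displayed inequality is the local asymptotic minimax theorem, see \cite{Je} and \cite[Chapter 6]{LY2}. \qed

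We conclude with the model of \cite{ST}.

\begin{corollary}
Consider (\ref{ou}) with a Hermite noise of order $q\geq2$, with $\alpha>0$, and with bounded $1$-periodic functions $\varphi_1,\dots,\varphi_{p-1}$ that are orthonormal in $L^2([0,1])$. Let $\vartheta=(\mu_1,\dots,\mu_{p-1},\alpha)$ and
$$\tilde h(t)=\sum_i\mu_i\int_{-\infty}^te^{-\alpha(t-s)}\varphi_i(s)ds,\qquad\Lambda_i=\int_0^1\varphi_i(t)\tilde h(t)dt.$$
Under (L), $T^{1/2}\Delta^{1/2-H}(\hat\vartheta_n-\vartheta)$ converges in law to the centered normal distribution with covariance
$$\frac1\I\begin{pmatrix}Id_{p-1}&-\Lambda\\-\Lambda^T&\int_0^1\tilde h^2+\alpha^{-2H}H\Gamma(2H)\end{pmatrix}^{-1}.$$
Under (F) with $T\geq1$ it converges in law to $(\I\Sigma)^{-1/2}\mathcal N$. In both cases $\hat\vartheta_n$ is efficient in the sense of Theorem \ref{t3}.
\end{corollary}
{\bf Proof: } Take $g(t,x)=(\varphi_1(t),\dots,\varphi_{p-1}(t),-x)$. Under (L), $\tilde X_t$ has mean $\tilde h(t)$ and variance $\alpha^{-2H}H\Gamma(2H)$, see \cite{NT}. This gives $\Sigma$, which is invertible by Bessel's inequality. Under (F), a singular $\Sigma$ would put $X$, and hence $Z$, in a fixed finite-dimensional space of functions. This has probability zero, because by (\ref{ibp1}) the increments of $Z$ over any regular grid have a joint density. \qed

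\begin{remark}
The constant $\I$ is given by the limit in Proposition \ref{p1}, and we do not have a closed form for it. The functions $\psi^{(\ell)}$ depend only on $q$ and $H$, but they are not explicit, and neither is the growth of $\ell_n$. The indices and the noise intensity are assumed known. The restriction $n\Delta^\tau\to0$ in (L) is used for the Euler reduction and for the delay in (\ref{Psi}); we do not claim that it is necessary.
\end{remark}

\section{Appendix: Mutual information and likelihood ratios}

\subsection{Mutual information}

All $\sigma$-fields above are generated by random elements of Polish spaces. The quantity $\MI(\A;\B|\mathcal C)$ is the relative entropy of the joint law $P$ with respect to the law $\tilde P$ which has the same marginals on $(\A,\mathcal C)$ and $(\B,\mathcal C)$ and makes $\A$ and $\B$ conditionally independent given $\mathcal C$. We use the following standard facts, see \cite{Gr}. It is monotone in $\A$ and $\B$, and continuous along increasing sequences in these arguments. It satisfies the chain rule
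$$\MI(\A;\B\vee\B'|\mathcal C)=\MI(\A;\B|\mathcal C)+\MI(\A;\B'|\B\vee\mathcal C),$$
Pinsker's inequality $\|P-\tilde P\|^2\leq2\,\MI(\A;\B|\mathcal C)$, and, for every event $E$,
\begin{equation}\label{event}
\MI(\A;\B|\mathcal C)\geq P(E)\log\frac1{\tilde P(E)}-\log2.
\end{equation}
Finally, if $\mathsf u$ is independent of the Brownian motion $W'$, the Cameron-Martin formula bounds the information between $\mathsf u$ and $\mathsf u(y)dy+dW'_y$ by $\frac12\E\|\mathsf u\|_{L^2}^2$.

\subsection{From scores to likelihood ratios}

\begin{lemma}\label{l6}
Let $Q_n^t$, $0\leq t\leq1$, be probability measures with $Q_n^t-Q_n^0=\int_0^ts_n^uQ_n^u\,du$. Let $\Lambda_n,\Xi_n$ be statistics which are tight under $Q_n^0$ and $Q_n^1$, and assume that
$$\epsilon_n:=\sup_t\int|s_n^t-\Lambda_n+t\,\Xi_n|\,dQ_n^t\to0.$$
Then for every $K>0$
\begin{equation}\label{tv}
\big\|1_{\{|\Lambda_n|+|\Xi_n|\leq K\}}\big(Q_n^1-e^{\Lambda_n-\Xi_n/2}Q_n^0\big)\big\|\to0.
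\end{equation}
In particular $Q_n^0$ and $Q_n^1$ are mutually contiguous, and $\log(dQ_n^1/dQ_n^0)=\Lambda_n-\Xi_n/2+o_\PP(1)$.
\end{lemma}
{\bf Proof: } With respect to $Q_n^0+\int_0^1Q_n^udu$, the measures have densities $p_t=p_0+\int_0^ts_n^up_udu$. The derivative of $p_te^{-t\Lambda_n+t^2\Xi_n/2}$ with respect to $t$ is
$$(s_n^t-\Lambda_n+t\,\Xi_n)\,p_t\,e^{-t\Lambda_n+t^2\Xi_n/2}.$$
Integrating over $t$ and over the set in (\ref{tv}), we bound the left side of (\ref{tv}) by $e^{2K}\epsilon_n$. The remaining claims follow by tightness. \qed

\end{document}
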